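# Completion of hierarchical matrices with an unknown hierarchy using selective entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix is hierarchical if there is a tree on its rows and columns such that the blocks crossing each edge have rank at most $r$. Examples are low-rank matrices, ultrametric matrices, hierarchically semiseparable (HSS) matrices, and covariances of Gaussian models of small treewidth. We study their completion when the tree is unknown and possibly unbalanced. The cost is governed by a parameter $d$ that measures how large a diagonal-plus-low-rank submatrix can be. For a matrix with $n$ rows and columns in total, over any field, $(dn/\varepsilon)(r\log n)^{O(1)}$ selectively sampled entries suffice to recover all but $\varepsilon n$ entries exactly, in near-linear time. No incoherence or gap is assumed, and $\Omega(dn/\varepsilon)$ entries are necessary. A generic HSS matrix of rank $k$ with an unknown tree can be recovered with no errors from $O(n(k+\log n))$ entries.**

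## I. Introduction

A large matrix can be inferred from a small part of it only if it has some structure. The best understood structure is low rank, which permits completion from nearly linearly many random [1] or adaptively chosen [2] entries. Singh, Krishnamurthy, Balakrishnan and Xu [3] showed that selective sampling also completes a family of full-rank matrices, the ultrametric matrices of balanced trees. They asked whether this extends to non-constant blocks and to rectangular hierarchical matrices, and how accuracy trades off against the number of entries read.

The natural extension replaces constant blocks by low-rank blocks. Such matrices underlie fast solvers in scientific computing, in the HSS and hierarchically off-diagonal low-rank (HODLR) formats [4]. They can be recovered from few matrix-vector products when the tree is given [5], [6]. For data without coordinates the tree is not given. The geometry-oblivious method of [7] looks for it by sampling entries of a positive definite matrix, but does not guarantee accuracy and cost together.

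Near-linear guarantees for an unknown hierarchy exist in special cases. These include tree metrics and latent tree models [8], [9], permuted triangular $0/1$ matrices [10], and generic covariances of fully observed Gaussian models of bounded degree and treewidth [11]. On the other hand, an unknown permutation matrix is hierarchical and requires quadratically many queries [10]. We know of no earlier subquadratic guarantee for general hierarchical matrices, or even for generic HSS matrices with an unknown tree.

In this paper we show that permutation matrices, possibly masked by a low-rank term, are the only obstruction. We measure their presence by the *star ratio* $d$, and prove three results.

1. With $q\ge dn(r\log n)^{O(1)}$ selective entries, a hierarchical matrix can be completed with only $(dn^2/q)(r\log n)^{O(1)}$ wrong entries (Theorem 2).
2. A generic HSS matrix of rank $k$ can be completed exactly from $O(n(k+\log n))$ entries, so not knowing the tree costs at most an additive $O(n\log n)$ (Theorem 3).
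3. The rate $dn^2/q$ is optimal up to the factor $(r\log n)^{O(1)}$. Without feedback, $\Omega(n^2)$ entries are needed even when $r$ and $d$ are constant (Theorem 4).

This answers the questions above for noiseless entries. Unlike [3], we do not treat noise.

The main idea is that Gaussian elimination is a clustering method. We eliminate the rows in random order and group them by the step at which they vanish. At most $r$ groups straddle any edge of the hidden tree, and the groups that vanish late are small. The first property is an elementary matroid fact, related to weak maps [12]. We also borrow the rule of reading a whole column when a sampled entry contradicts the current estimate [2], cross approximation [13], and recursion on balanced separators, as in [11].

Section II gives the model and examples. Section III finds the groups, and Section IV uses them to recover the entries. Section V treats exact recovery, Section VI gives lower bounds, and Section VII lists open problems.

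## II. Problem Setup

Let $M$ be a matrix over a field, with row set $I$ and column set $J$. We regard $I$ and $J$ as disjoint, call their elements *lines*, and put $n=|I|+|J|$. An oracle returns any requested entry. Field operations and random draws take unit time. For a set $Z$ of lines, let
$$\rho(Z)=\operatorname{rank}M[I\cap Z,\,J\setminus Z]+\operatorname{rank}M[I\setminus Z,\,J\cap Z].$$

We say that $M$ has **width** at most $r$ if there is a tree $T$ of maximum degree three, whose leaves are the lines, such that $\rho(Z)\le r$ whenever $Z$ is one side of an edge. This is the bipartite form of rank-width [14]. The algorithm does not know $T$. The *hull* of a set of lines is the smallest subtree containing it, and the set *straddles* the edges of its hull. We use the standard fact that any set of at least two leaves is split by some edge into parts of at most two thirds its size.

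We say that $M$ has **star ratio** at most $d$ if
$$p\le d\,(1+\operatorname{rank}L)$$
whenever a $p\times p$ submatrix, with rows and columns in any order, equals $D+L$ with $D$ diagonal and nonsingular. This is a linear-algebraic analogue of the star number in active learning [15].

Throughout, $r$ and $d$ are positive integers. Both properties pass to submatrices and transposes.

### A. Width and Star Ratio of Familiar Matrices

A matrix of rank $k\ge1$ has $r\le 2k$ and $d\le k$, since $p\le k+\operatorname{rank}L$. For high-rank matrices we use the following criterion.

**Proposition 1.** *Attach each line to a vertex of a connected graph $\Gamma$ of maximum degree $\Delta\ge 1$. For rows $X$ and columns $Y$, let $\kappa(X,Y)$ be the largest number of vertex-disjoint $X$–$Y$ paths. Suppose $g,g'\ge1$ and, for all $X,Y$,*
$$\kappa(X,Y)/g-1\le\operatorname{rank}M[X,Y]\le g'\kappa(X,Y).$$
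*Then $d=O(\Delta gg')$.*

*Proof:* Consider a submatrix $D+L$ with rows $a_1,\dots,a_p$ and columns $b_1,\dots,b_p$. Let $\ell=\operatorname{rank}L$, and take a maximum family of $\kappa$ disjoint paths from these rows to these columns. Then $p\le\ell+g'\kappa$.

Extend the paths to a rooted spanning tree and mark their starting vertices. Repeatedly cut off a minimal subtree with at least four marks. This cuts at most $\kappa/4$ edges and leaves at most $\kappa/4+1$ pieces, each with at most $4\Delta$ marks. At least $3\kappa/4$ paths stay intact, so at least $(\kappa-2)/(8\Delta)$ pieces contain two intact paths. In each such piece choose $a_i,b_j$ with $i\ne j$.

Color the indices red or blue at random, and keep the chosen pairs with $i$ red and $j$ blue. Some coloring keeps a quarter of them. The kept pairs are joined by disjoint paths, and they span a submatrix on which $D$ vanishes. Hence $(\kappa-2)/(32\Delta)\le g(1+\ell)$. ∎

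For $\Gamma=T$ we can always take $g'=3r$. By Menger's theorem, deleting at most $3\kappa$ edges separates $X$ from $Y$. Delete them one at a time, and zero the entries whose row and column become separated. Each step is a change of rank at most $r$, and the final matrix is zero.

1) *Ultrametric matrices.* Here $M_{ij}=\beta_{\operatorname{lca}(i,j)}$ on a binary tree of any shape, with $\beta$ strictly increasing toward the leaves. Attach row $i$ and column $i$ below leaf $i$. Then $r\le2$. Given $\kappa$ disjoint paths, take two whose rows have the deepest common ancestor $x$. The difference of these rows is nonzero exactly on the columns below $x$. At most one path passes through $x$, so one of the two has its column below $x$. Record the difference and that column, and discard both paths and the path through $x$, if any. No remaining column lies below $x$. Repeating gives a nonsingular triangular matrix of order at least $(\kappa-1)/3$, so $d=O(1)$.

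2) *Staircase matrices.* Here the lines are linearly ordered, and $M_{ij}$ is $1$ if $j$ precedes $i$ and $0$ otherwise. A caterpillar tree gives $r=1$. Disjoint paths occupy disjoint intervals. The rows of the even intervals and the columns of the odd ones give rank at least $\lfloor\kappa/2\rfloor$, so $d=O(1)$.

3) *HSS and HODLR matrices.* Real HSS matrices of rank $k$, defined in Section V, have $r\le2k$. HODLR matrices of rank $k$ on a balanced tree have $r=O(k\log n)$. Both families are parametrized by polynomials. Both contain the $0/1$ matrix marking the endpoints of any family of disjoint paths. So the corresponding minors are nonzero for almost all parameters, which gives $g=1$ and $d=O(r)$.

4) *Graphical models with hidden variables.* A generic covariance $\Sigma$ of a Gaussian model on a connected graph $\Gamma$ satisfies $\operatorname{rank}\Sigma[X,Y]=\kappa(X,Y)$ (see [16] and [11, Theorem 1]). Thus $d=O(\Delta)$, and a tree decomposition gives $r\le2(\operatorname{treewidth}(\Gamma)+1)$. The same bounds hold for the covariance of any subset of the variables.

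## III. Recovery of the hierarchy

The tree need not be unique, so we look for small groups of rows that respect it. We work on a *block*, that is, a submatrix with $m\le n$ lines. Its rows and columns are again denoted $I$ and $J$.

Given a graph of treewidth less than $3r$, a tree decomposition with bags of size $O(r\log 2r)$ can be found in polynomial time [17]. Let $w\ge 3r$ be this bound on the bag size. Assume $n\ge3$, and set
$$\alpha=\frac1{48\ln n},\quad t=\left\lceil\Big(\frac{404\,wr}{\alpha^2}\Big)^2\right\rceil,\quad s=\left\lceil\frac{(2t+10)\ln n}{\alpha}\right\rceil,\quad h=(d+1)(t+1).$$

**Algorithm 1** RE (Random Elimination)

*Input:* Oracle, block $(I,J)$ with $m>hs$ lines.

1. Draw batches $R_1,\dots,R_h$, each of $s$ independent uniform rows, and read them. Let $B_a$ be a column basis of $M[R_a,J]$. Read the columns $B=\bigcup_aB_a$, and put $v_i=M[i,B]$.
2. Give each row an independent arrival time $\theta_i\sim\operatorname{Exp}(1)$. Let $\tau_i$ be the first time at which $v_i$ lies in the span of the vectors that have arrived. Put $\theta_*=t/(4m)$ and $E=\{i:\tau_i\le\theta_*\}$. Group the other rows into *classes* by the value of $\tau_i$. Repeat this step until $\operatorname{rank}M[E,B]\le t$ and the $w$ largest classes hold at most $\alpha m$ rows.
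3. Put $B_{-a}=\bigcup_{b\ne a}B_b$. Let $E_a$ be the set of rows whose restriction to $B_{-a}$ lies in the row space of $M[E,B_{-a}]$. Find $a$ with $R_a\cap E_a\subseteq E$.
4. Choose a column basis $C\subseteq B_a$ of $M[R_a\cap E,J]$. For $i\in E$, let $L[i,J]$ be the vector in the row space of this matrix that agrees with row $i$ on $C$.

*Output:* The classes, the *early* rows $E$, and $L$ in factored form.

**Theorem 1.** *Suppose $M$ has width at most $r$ and star ratio at most $d$. Algorithm 1 reads at most $2hsm$ entries. With probability at least $1-n^{-8}$, it repeats Step 2 only $O(\log n)$ times and returns at most $hs$ classes such that:*

*(a) each edge of $T$ is straddled by at most $r$ classes;*

*(b) any $w$ classes hold at most $\alpha m$ rows;*

*(c) $L$ has rank at most $t$ and equals $M$ on all but at most $\alpha m$ rows of $E$.*

Since $|B|\le hs$, the counts of entries and classes are immediate. The next three lemmas prove the rest.

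For $X\subseteq I$, define
$$W_X=\operatorname{span}\{v_i:i\in X\}\cap\operatorname{span}\{v_i:i\in I\setminus X\},\qquad\lambda(X)=\dim W_X.$$
Submodularity of rank gives $\lambda(X\cap Y)\le\lambda(X)+\lambda(Y)$. If $Z$ is one side of an edge, then
$$\lambda(I\cap Z)\le r.\tag{1}$$
Indeed, a vector of $W_{I\cap Z}$ restricts on $B\setminus Z$ to the row space of $M[I\cap Z,B\setminus Z]$, and on $B\cap Z$ to the row space of $M[I\setminus Z,B\cap Z]$.

**Lemma 1.** *For any arrival order, at most $\lambda(X)$ classes meet both $X$ and $I\setminus X$.*

*Proof:* A class is created when the span of the arrived vectors grows by one dimension, from $A$ to $A'$. Suppose the class contains $i\in X$ and $j\notin X$. Then $v_i-cv_j\in A$ for some scalar $c$. Write this vector as $x+y$, where $x$ is a combination of earlier arrivals in $X$ and $y$ of earlier arrivals outside $X$. The vector $v_i-x=cv_j+y$ lies in $W_X$ and in $A'\setminus A$. So each such class increases $\dim(W_X\cap A)$. ∎

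**Lemma 2.** *Each attempt at Step 2 succeeds with probability at least $1/2$.*

*Proof:* We show that two rows rarely vanish at the same late time. Fix $X\subseteq I$, and let $A_\theta$ be the span of the vectors of $X$ that have arrived by time $\theta$. For $i\in X$, put
$$\tau_i^-=\min\{\theta:v_i\in A_\theta+W_X\},\qquad\tau_i^+=\min\{\theta:v_i\in A_\theta\}.$$
These times depend only on arrivals in $X$. They satisfy $\tau_i^-\le\tau_i\le\tau_i^+$, because in any expression for $v_i$ the contribution of rows outside $X$ lies in $W_X$.

*The intervals are short.* Let $\sigma_i^\pm\in[0,\infty]$ be the same times computed without the arrival of $i$. They are independent of $\theta_i$, and $\tau_i^\pm=\min(\sigma_i^\pm,\theta_i)$. Therefore
$$\mathbb E(\tau_i^+-\tau_i^-)=\mathbb E\big(e^{-\sigma_i^-}-e^{-\sigma_i^+}\big)=\Pr(\sigma_i^-<\theta_i<\sigma_i^+).$$
On the last event, the arrival of $i$ increases $\dim(A_\theta\cap W_X)$. Hence
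$$\sum_{i\in X}\mathbb E(\tau_i^+-\tau_i^-)\le\lambda(X).\tag{2}$$

*Their endpoints are spread out.* By time $\theta>0$, each row has arrived independently with probability $\pi=1-e^{-\theta}$. Let $\nu$ be the number of arrivals in $X$. Differentiating the product measure and applying Cauchy–Schwarz gives
$$\frac{\partial}{\partial\theta}\Pr(\tau_i^+\le\theta)=\frac{\mathbb E\big[\mathbf 1\{\tau_i^+\le\theta\}(\nu-\pi|X|)\big]}{\pi}\le\sqrt{\frac{|X|(1-\pi)}{\pi}}\le\sqrt{\frac{|X|}{\theta}}.\tag{3}$$

*Ties are rare.* Let $X,Y$ be disjoint, and define the intervals of their rows with respect to $X$ and $Y$ respectively. Suppose $i\in X$ and $j\in Y$ share a class. Then the smaller of $\tau_i^+,\tau_j^+$ exceeds $\theta_*$ and lies in the interval of the other row. The two intervals are independent. By (2) and (3), the expected number of such pairs is at most
$$\big(|X|^{3/2}\lambda(Y)+|Y|^{3/2}\lambda(X)\big)/\sqrt{\theta_*}.$$

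Split $I$ recursively by edges of $T$ into parts of at most two thirds the size, down to single rows. A part at depth $\ell$ has at most $(2/3)^\ell m$ rows. It is an intersection of $\ell$ sides, so it has $\lambda\le\ell r$ by (1). Every pair of rows is separated at exactly one split. So the expected number of unordered pairs sharing a class is at most
$$\frac{rm^{3/2}}{\sqrt{\theta_*}}\sum_{\ell\ge1}\ell\,(2/3)^{\ell/2}\le\frac{50\,rm^2}{\sqrt t}.$$

Since $m\ge t$, the classes $P$ satisfy $\mathbb E\sum_P|P|^2\le101\,rm^2/\sqrt t$. By Markov's inequality, $\sum_P|P|^2\le\alpha^2m^2/w$ with probability at least $3/4$. Then any $w$ classes hold at most $\alpha m$ rows, by Cauchy–Schwarz. Finally, the expected number of arrivals by time $\theta_*$ is at most $t/4$. So $\operatorname{rank}M[E,B]\le t$ with probability at least $3/4$. ∎

The early rows have low rank on $B$. The star ratio extends this to all columns.

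**Lemma 3.** *Step 3 always finds an index $a$. Property (c) holds with probability at least $1-n^{-9}$.*

*Proof:* Let $V$ be the row space of $M[E,B]$. Then $\dim V\le t$, and $i\in E$ if and only if $v_i\in V$.

Suppose that for every $a$ there is a row $i_a\in(R_a\cap E_a)\setminus E$. It agrees on $B_{-a}$ with some $z_a\in V$, and it differs from $z_a$ at some column $j_a\in B\setminus B_{-a}$. The columns $j_a$ are distinct, and $j_b\in B_{-a}$ for $b\ne a$. So the array $(M[i_a,j_b])_{a,b}$ is a nonsingular diagonal matrix plus the matrix $(z_a(j_b))_{a,b}$ of rank at most $t$. The array has rank at least $h-t$, so at least $h-t$ of the rows $i_a$ are distinct. Restricting to them and the corresponding columns gives $h-t\le d(t+1)$. This contradicts the choice of $h$.

For the index found, put $R=R_a\cap E=R_a\cap E_a$. Since $B_a$ is a column basis for the batch, $\operatorname{rank}M[R,J]=\operatorname{rank}M[R,B_a]\le t$. Let $G$ be the set of rows of the block that lie in the row space of $M[R,J]$. Then $L$ is exact on $E\cap G$, and the batch $R_a$ misses $E_a\setminus G$.

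Condition on all batches other than $R_a$, which fixes $B_{-a}$. Each possible $E_a$ is specified by at most $t$ spanning rows, and so is each possible $G$. Hence $E_a\setminus G$ belongs to a fixed family of at most $n^{2t}$ sets. The probability that $R_a$ misses some member with more than $\alpha m$ rows is at most $n^{2t}e^{-\alpha s}\le n^{-10}$. Take a union bound over the $h\le n$ batches, and use $E\subseteq E_a$. ∎

## IV. Recovery of matrix entries

Fix $\varepsilon\in(0,1]$. To *test* an estimate on a set of positions in a block, we read $\lceil300\,m\ln^2n/\varepsilon\rceil$ independent uniform positions of the set and return the first wrong one. If none is wrong, or the set is empty, the estimate *passes*. An estimate with more than $\varepsilon m/(30\ln n)$ wrong entries passes with probability at most $n^{-10}$.

**Algorithm 2** CH (Complete Hierarchical Matrix)

*Input:* Oracle, block $(I,J)$ with $m$ lines.

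1. If $m\le hs$ or the block has no entries, read it and stop. Otherwise run Algorithm 1 on the block and on its transpose.
2. Test $L$ on $E\times J$. If a wrong entry is returned, read its column, and move every row of $E$ that is wrong in this column to a set $U$. Repeat until $L$ passes. Do the same for the early columns.
3. Let $H$ be the graph on the row and column classes, initially without edges. For each row class $P$, keep pivot rows $R_P\subseteq P$ and pivot columns $C_P$, initially empty. For $i\in P$, estimate $M_{ij}$ by
$$M[i,C_P]\,M[R_P,C_P]^{-1}M[R_P,j].$$
Test these estimates on the union of all $P\times Q$, where $Q$ is a column class not adjacent to $P$. Until they pass, do the following:
   - If $(i,j)\in P\times Q$ is returned, read row $i$ and column $j$, and add them to $R_P$ and $C_P$.
   - If now $|C_P\cap Q|=r+1$, add the edge $PQ$ to $H$. Delete these columns from $C_P$, and delete $r+1$ rows from $R_P$ so that the pivot matrix stays nonsingular.
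4. Find at most $w$ classes, with union $S$, and divide the other classes into two groups with no edge of $H$ between them. The unions $A,A'$ of the two groups must each have at most $2m/3$ lines.
5. Keep the estimates for the remaining early rows and columns, and for the entries between $A$ and $A'$. Recurse on the blocks with lines $A\cup S\cup U$ and $A'\cup S\cup U$.

*Output:* The estimates, in factored form. If several cover an entry, use any one.

**Theorem 2.** *Suppose $M$ has width at most $r$ and star ratio at most $d$. With probability at least $1-1/n$, Algorithm 2 reads*
$$O\!\left(\frac{dn}{\varepsilon}\,r^{11}\log^{13}n\right)$$
*entries and returns a matrix that differs from $M$ in at most $\varepsilon n$ entries. Its running time is $(n/\varepsilon)(dr\log n)^{O(1)}$.*

*Proof:* Consider one block, and assume the conclusions of Theorem 1 for its rows and columns.

*Step 2 ends quickly.* Let $\Omega$ be the current set of wrong entries of $L$. Draw an arc from $(i,j)\in\Omega$ to $(i',j')\in\Omega$ if $(i',j)\in\Omega$, allowing loops. Reading column $j$ removes all out-neighbors of $(i,j)$.

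Entries with no arc between any two of them lie in distinct rows and columns. On those lines, $M-L$ is diagonal and nonsingular. So there are at most $d(t+1)\le h$ such entries. By Turán's theorem, the underlying simple graph has average degree at least $|\Omega|/h-1$. The average out-degree, including loops, is therefore at least $|\Omega|/(2h)$.

A returned entry is uniform in $\Omega$. So each round multiplies the expected number of wrong entries by at most $1-1/(2h)$, counting this number as zero once the loop stops. The loop thus ends within $O(h\log n)$ rounds, except with probability $n^{-10}$. Only lines on which $L$ is wrong are moved, so $|U|\le2\alpha m$.

*The graph $H$ has small treewidth.* In Step 3, a wrong entry has a nonzero Schur complement. Adding its row and column therefore keeps the pivot matrix nonsingular. In particular, the columns $C_P$ are always independent on $P$. So an edge $PQ$ implies $\operatorname{rank}M[P,Q]>r$. No edge of $T$ can then separate $P$ from $Q$, and their hulls intersect.

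Each edge of $T$ lies in at most $2r$ hulls of classes. A hull containing an internal node contains at least two of its at most three edges. Each leaf lies in at most one hull. Hence every node lies in at most $3r$ hulls. Assigning to each node the classes whose hulls contain it gives a tree decomposition of the intersection graph of the hulls, with bags of size at most $3r$. So $H$ has treewidth less than $3r$. Moreover, if $K\le2hs$ is the number of classes, at most $3rK$ pairs of hulls intersect.

*Step 3 ends quickly.* Each pair $(P,Q)$ yields at most $r+1$ wrong entries before it leaves the test. So pairs with intersecting hulls yield at most $3r(r+1)K$ in total.

If the hulls are disjoint, then $Q$ lies in one component of $T-\operatorname{hull}(P)$, and its columns are never deleted from $C_P$. That component is separated from $P$ by an edge, so it supplies at most $r$ such pivots. Let $c_P$ be the number of components that contain a column class.

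Choose a representative of each column class. Call a node *branching* if it has three branches that all contain representatives. There are at most $K$ branching nodes. The hull of $P$ contains at least $c_P-2$ of them, namely the degree-three nodes of the subtree joining one representative from each counted component. Thus $\sum_Pc_P\le2K+3rK$. Step 3 therefore meets at most
$$3r(r+1)K+r(2+3r)K\le11r^2K$$
wrong entries.

*The recursion is small.* Compute a tree decomposition of $H$ with bags of size at most $w$, and weight each class by its size. Removing a suitable bag leaves components of weight at most $m/2$. These can be gathered into two groups of weight at most $2m/3$, which implements Step 4.

By Theorem 1(b), $|S|\le2\alpha m$. So each child block has at most $(2/3+4\alpha)m\le3m/4$ lines, and the two together have at most $(1+4\alpha)m$. The depth is at most $4\ln n$, and each level has at most $(1+4\alpha)^{4\ln n}n\le2n$ lines. Summing over all blocks,
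$$\sum m\le10\,n\ln n.\tag{4}$$

*Errors and cost.* Every entry of a block lies in a child block or in one of the three tested sets that passed. Unless a test passed wrongly, these three sets contain at most $\varepsilon m/(10\ln n)$ errors. By (4), the total is at most $\varepsilon n$.

A block makes $O(r^2hs)$ tests, and so reads $O(r^2hs\,m\log^2n/\varepsilon)$ entries. This bound also covers Step 1. Since $hs=O(dw^4r^4\log^{10}n)$, summing with (4) gives the stated count. All other work is linear algebra with $(dr\log n)^{O(1)}$ pivots, and a polynomial-time computation on $H$.

There are $O(n\log n)$ blocks, and each makes $O(n^2)$ tests. All failure events together thus have probability $O(n^{-7}\log n)$. For small $n$, Step 1 reads the whole matrix. ∎

**Remark:** All but at most $\varepsilon n$ rows are recovered without any error. If $M$ is real with $|M_{ij}|\le\beta$, clipping the output gives $\|\widehat M-M\|_F^2\le4\beta^2\varepsilon n$.

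## V. Exact recovery of generic matrices

The errors in Theorem 2 cannot be avoided, since a matrix with a single nonzero entry has $r=d=1$. They disappear for almost all HSS matrices.

In this section, $T$ is a tree of any shape with leaves $1,\dots,N$ and internal degrees three, and $n=2N$. A real $N\times N$ matrix is *HSS of rank $k$* if $\operatorname{rank}M[Z,Z^c]\le k$ for each side $Z$ of each edge. This family is the image of a polynomial map in the usual nested generators [4]. Call $M$ *generic* if every minor that is nonzero for some member of the family is nonzero for $M$. Almost every choice of generators gives a generic matrix.

**Theorem 3.** *A generic HSS matrix of known rank $k$ and unknown tree can be recovered exactly, in factored form, with either of the following expected costs:*

*(a) $O(N(k+\log N))$ entries and $2^{O(k)}N\log N$ time;*

*(b) $N(k\log N)^{O(1)}$ entries and time.*

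*Proof:* Let $X,Y$ be disjoint sets of equal size, and consider the $0/1$ matrix of a bijection between them. It belongs to the family if $|X|=k$, or if $|X|=k+1$ and no edge separates $X$ from $Y$. So $M[X,Y]$ is always nonsingular for size $k$. For size $k+1$, it is singular exactly when an edge separates $X$ from $Y$. The identity also belongs to the family, so all principal submatrices are nonsingular.

This gives a membership test. Suppose a $k$-set $X$ and a $(k+1)$-set $Y$ are separated by an edge. Let $Z$ be the set of leaves in the component of $T-\operatorname{hull}(Y)$ containing $X$. Then $Z$ is one side of an edge, and for $i\notin X\cup Y$,
$$i\in Z\iff\det M[X\cup\{i\},Y]=0.\tag{5}$$

*Candidates.* For a set $S$ of $b$ indices, we need a list of $k$-subsets such that every side containing at least $b/3$ points of $S$ contains a listed set. For (a), take $b=Ck$ with $C$ a large constant, and list all $k$-subsets.

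For (b), take $b=16khs$, with $r=2k$ and $d=O(k)$ as in Section II-A. Run Algorithm 1 on $M[S,S]$, so that $m=2b$, and list one $k$-subset of every class with at least $k$ rows. The rows are independent, so Theorem 1(c) gives $|E|\le\alpha m+t$. The classes straddling a given edge hold at most $\alpha m$ rows. Classes with fewer than $k$ rows hold at most $khs$. These three numbers sum to less than $b/3$, so the list has the required property with high probability.

*Splitting.* We recursively split every set $U$ of more than $b$ indices, starting from all of them. Sample a $b$-subset $S\subseteq U$ and read $M[S,S]$. In the first split, let $A$ range over the candidates. In later splits, $A$ is a fixed $k$-set on the other side of the first split. There are only two such fixed sets, and we read their columns in full.

Search for a candidate $X$ and a point $y\in S\setminus A$, with $X$ disjoint from $Y=A\cup\{y\}$, such that $X$ and the points of $S$ whose determinant in (5) vanishes number between $b/3$ and $2b/3$. Since $b/3>k$, any such choice includes a vanishing determinant. So $X$ and $Y$ are separated by an edge, and (5) applies.

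A valid choice exists. Take an edge with at least $b/3$ points of $S$ on each side. The set $A$ lies on one side, or in the first split can be chosen to. Call this the far side. Slide the edge toward it, without changing the partition of $S\cup A$, until both branches beyond its far end meet $S\cup A$. Choose $y$ on the far side so that $Y$ meets both branches, and choose $X$ on the near side.

Now classify all of $U$ by (5). After the first split, this costs only the entry $M_{iy}$ for each $i$. Accept if both parts have at least $|U|/4$ points. Otherwise, or if the search failed, sample again. The sides of edges are intervals in a cyclic order of the leaves. For large $b$, Chebyshev's inequality on a fixed grid shows that, with probability at least $3/4$, the share of every interval in $S$ is within $1/12$ of its share in $U$. So each split takes $O(1)$ attempts in expectation. There are $O(N/b)$ splits and $O(\log N)$ levels, for a total of $O(N(b+\log N))$ entries.

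*Entries.* Each set $U$ is the leaf set of a component of $T$ minus the edges cut so far. This persists because a new cut lies on the path from $y$ to $X$. For each cut edge bounding the component, keep an *anchor*, which is a $k$-set beyond that edge. When $U$ splits into $U'$ and $U''$, one use of (5) assigns each old anchor to the child on its side. For the new edge, give $U'$ an anchor $W'\subseteq U''$ and give $U''$ an anchor $W''\subseteq U'$.

From the bottom up, we determine $M[U,U]$, $M[U,W]$ and $M[W,U]$ for all anchors $W$ of $U$. For unsplit sets we read them. At a split, any set $Q$ on the same side as $U''$ satisfies
$$M[U',Q]=M[U',W']\,M[W'',W']^{-1}M[W'',Q].$$
For $Q=U''$, all three factors are known. If $Q$ is an old anchor assigned to $U''$, the last factor costs $k^2$ entries. The remaining blocks follow by exchanging the two children, or rows and columns.

Thus each pair of a set and one of its anchors costs $O(bk)$ entries. The edge cut at $U$ bounds only the sets on two descending chains, each of length $O(1+\log(|U|/b))$. Sets with sizes in $[x,4x/3)$ are disjoint, so there are at most $N/x$ of them. Summing over scales gives $O(N/b)$ pairs, hence $O(Nk)$ entries. The unsplit diagonal blocks cost at most $Nb$. The time bounds follow from the sizes of the candidate lists. ∎

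**Remark:** For $k\le N$, the family contains all block diagonal matrices whose blocks are $k$ consecutive leaves. It therefore has $\Omega(Nk)$ degrees of freedom, and (a) matches this count when $k\ge\log N$.

## VI. Lower bounds

**Theorem 4.** *Let $n=2N$.*

*(a) Let $\varepsilon\le1/48$ and $1\le d\le\varepsilon n$. Any algorithm that reads at most $dn/(384\varepsilon)$ entries makes more than $\varepsilon n$ errors, with probability at least $1/2$, on some $N\times N$ matrix of width one and star ratio at most $d$.*

*(b) Any algorithm that chooses $q$ positions without feedback recovers, in expectation, at most $(q+N)/(N+1)$ rows of some $N\times N$ staircase matrix.*

*Proof:* It suffices to consider deterministic algorithms on random inputs.

(a) Put $u=\lfloor2\varepsilon n/d\rfloor+1$, so that $2\varepsilon n<du\le3\varepsilon n\le N/8$. Plant $d$ *segments* in the zero matrix, each consisting of $u$ ones in one row. Choose distinct rows and disjoint column sets uniformly at random. The matrix has width one. It has rank $d$, hence star ratio at most $d$.

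We may assume that the output has at most $2du$ nonzero entries, since otherwise the zero matrix makes fewer errors. Fix all segments but one, and run the algorithm without that segment. The number of positions that it reads or declares nonzero is at most
$$\frac{dn}{384\varepsilon}+2du\le\frac{N^2}{16u}.$$
The omitted segment contains a given position with probability at most $4u/N^2$. So it avoids all these positions with probability at least $3/4$. In that case the run on the true matrix is identical, and the whole segment is missed. By Markov's inequality, with probability at least $1/2$, at least half of the segments are missed. This gives at least $du/2>\varepsilon n$ errors.

(b) Let $M_{ij}=\mathbf 1\{j\le x_i\}$, with the $x_i$ independent and uniform in $\{0,\dots,N\}$. If $q_i$ positions are read in row $i$, they show one of at most $q_i+1$ patterns. So the row is recovered with probability at most $(q_i+1)/(N+1)$. Sum over $i$. ∎

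## VII. Discussion

For matrices of polylogarithmic width, Theorems 2 and 4 determine the cost of completion in terms of $n$, $d$ and $\varepsilon$, up to polylogarithmic factors. Several questions remain.

First, our proofs use exact entries and exact ranks, so they do not replace the noisy guarantees of [3]. A stable version would need to replace the time at which a row vanishes by a threshold on its residual.

Second, the exponents of $r$ and $\log n$ in Theorem 2 are large, and specialized methods are cheaper on trees [8], [9]. Theorem 3 suggests that a linear dependence on $r$ may be possible. Even for generic matrices, we do not know whether $O(N(k+\log N))$ entries suffice in time polynomial in $k$.

Finally, kernel matrices in two or more dimensions have low rank only between well-separated clusters, and their width grows polynomially. It is open whether random elimination can find their hidden geometry as well.
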